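# A Minimum Cut–SQP Method for the Globally Optimal Control of a Nonlinear Heat Equation without Control Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider boundary control of the one-dimensional heat equation with a monotone nonlinear boundary condition, quadratic control cost, observation at the controlled end, and no bounds on the control. This non-convex problem is shown to be submodular in the boundary temperature. Without any smallness condition, its optimal states are totally ordered, it has an exact convex reformulation, and one minimum cut in a graph of polynomial size yields a globally ε-optimal control. For tracking functionals and smooth nonlinearities, the second order sufficient condition holds for all constant shifts of the target in $[-1,1]$ outside a set of small measure. For these shifts, the SQP method started from the cut converges quadratically to the global solution. The ordering, the convex reformulation and the minimum cut extend to the stationary heat equation in smooth domains of any dimension, if the slope of the boundary heat loss exceeds a constant of the domain.

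**AMS subject classification.** 49K20, 49M15, 49M37, 90C26.

**Keywords.** Global optimization, sequential quadratic programming, optimal control, heat equation, nonlinear boundary condition, submodularity, minimum cut.

## 1 Introduction

Tröltzsch [19] proved local quadratic convergence of the sequential quadratic programming (SQP) method for the heat equation with a nonlinear boundary condition. His theorem has two hypotheses which concern the unknown solution. A second order sufficient condition must hold there, and the starting point must be close to it. Later work, for instance [20] and Casas and Mateos [4], weakened the second order condition, but kept hypotheses of both kinds. Moreover, the limit of the method need not be globally optimal.

Much less is known about global solutions. They need not be unique, see Pighin [13] and Christof and Hafemeyer [5]. Ahmad Ali, Deckelnick and Hinze [1] showed for semilinear elliptic problems that a stationary point is globally optimal if its adjoint state is small enough. Moment relaxations [10] and McCormick relaxations [15] provide lower bounds, and the underlying measure relaxations are exact under convexity assumptions [7]. Buchheim, Kuhlmann and Meyer [3] derive cutting planes for integer controls from concavity or submodularity of the state as a function of the control.

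The aim of this paper is to show that the problem of [19], with a monotone boundary condition and without control bounds, can be solved globally with polynomial effort. Neither the nonlinearity, nor the time horizon, nor the residual has to be small. To our knowledge, this is the first result of this kind for a non-convex parabolic boundary control problem.

The problem reads as follows.

**(P)** Minimize
$$f(\theta,u)=\int_0^T \ell(t,\theta(t,1))\,dt+\frac\lambda2\int_0^T u(t)^2\,dt \tag{1.1}$$
over $u\in L_2(0,T)$, where $\theta$ is the weak solution on $(0,T)\times(0,1)$ of
$$\theta_t=\theta_{xx},\qquad \theta(0,x)=0,\qquad \theta_x(t,0)=0,\qquad \theta_x(t,1)=b(\theta(t,1))+u(t). \tag{1.2}$$

Constants $T,\lambda>0$ and $L,R\ge1$ are given, and $\Pi$ is the projection of $\mathbb R$ onto $[-R,R]$. We assume that $b\in C^1(\mathbb R)$ and
$$-L\le b'\le0,\qquad b(R)\le0\le b(-R). \tag{1.3}$$
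Thus the heat loss increases with the temperature. The integrand $\ell\ge0$ is measurable in $t$ and satisfies
$$\ell(t,0)\le L,\qquad |\ell(t,r)-\ell(t,r')|\le L(1+|r|+|r'|)|r-r'|,\qquad \ell(t,\Pi r)\le\ell(t,r). \tag{1.4}$$
It need not be convex. The *tracking functional* of [19] is the case $\ell=\frac12(r-q(t))^2$ with $\|q\|_\infty\le R$ and $L\ge R^2$. The Stefan–Boltzmann condition is covered too, see the end of Section 2.

Our main observation is that $f$, regarded as a functional $J$ of the boundary temperature $z=\theta(\cdot,1)$, satisfies
$$J(\max(z_1,z_2))+J(\min(z_1,z_2))\le J(z_1)+J(z_2).$$
This is not visible from (1.1), since $u$ is essentially a half derivative of $z$. The inequality leads to the following results.

- The optimal states are totally ordered, and (P) is equivalent to a convex problem (Section 3).
- For tracking functionals with smooth $b$, a global quadratic growth condition holds for most constant shifts of the target (Section 4).
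- A globally $\varepsilon$-optimal control can be computed with a number of operations polynomial in $T,\lambda,1/\lambda,L,R,1/\varepsilon$ (Section 5).
- For the shifts of Section 4, this control starts an SQP sequence which converges quadratically to the global solution (Section 6).

Section 7 treats the stationary equation in any dimension. Active control bounds, observation in the interior, and time-dependent problems in higher dimensions are not covered. Corollary 4.2 gives a condition, not involving $b''$, under which the bound $|u|\le1$ of [19] holds automatically.

The general consequences of submodularity are classical. We use the comparison argument of Topkis [18], the convex extension of Lovász [11] in its continuous form (Pock et al. [14], Bach [2]), and the graph constructions of Picard and Ratliff [12] and Ishikawa [8]. The positivity of the kernel (2.5) below is a finite horizon version of Vigon's observation [21] that subordinators with non-increasing Lévy densities are Wiener–Hopf factors of a Lévy process.

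*Notations:* $L_p=L_p(0,T)$ has the norm $\|\cdot\|_p$, and $(\cdot\,;\cdot)$ is the inner product of $L_2$. Functions of $t$ are extended by zero to $t<0$. The symbols $\vee,\wedge$ denote maximum and minimum, and $r^\pm=(\pm r)\vee0$. We put
$$N=\max\{2,T,\lambda,1/\lambda,L,R\}.$$
By $c$ we denote generic absolute constants, and by $C$ generic constants with $C\le N^c$.

## 2 The boundary temperature as unknown

The weak solution of the heat equation with flux $\theta_x(\cdot,1)=g\in L_2$ and the other conditions of (1.2) has the boundary value
$$(Kg)(t)=\int_0^tk(t-s)g(s)\,ds,\qquad k(t)=1+2\sum_{n\ge1}e^{-n^2\pi^2t}\le1+(\pi t)^{-1/2},$$
see [19, Section 2]. Hence (1.2) is equivalent to $z=K(b(z)+u)$. The operator $K$ is compact in $L_2$, and Young's inequality gives
$$\|Kg\|_8\le C\|g\|_2. \tag{2.1}$$

**Lemma 2.1** *Let $p(t,r)$ be measurable in $t$, non-increasing and $L$-Lipschitz in $r$, with $p(\cdot,0)\in L_2$. For $u,\rho\in L_2$ the equation $z=K(p(\cdot,z)+u)+\rho$ has a unique solution in $L_2$. Solutions for two sets of data satisfy*
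$$\|z_1-z_2\|_2\le C(\|u_1-u_2\|_2+\|\rho_1-\rho_2\|_2).$$

*Proof:* Existence follows from the contraction principle in an exponentially weighted norm.

We have $Kg=x_0+2\sum_{n\ge1}x_n$, where $x_n'+n^2\pi^2x_n=g$ and $x_n(0)=0$. Testing with $x_n$ gives $(x_n;g)\ge n^2\pi^2\|x_n\|_2^2$. By the Cauchy–Schwarz inequality, $(\sum_{n\ge1}\|x_n\|_2)^2\le(Kg;g)$. Since $x_0=x_1+\pi^2\int_0^tx_1$, we obtain
$$\|Kg\|_2^2\le C\,(Kg;g).$$
Put $\rho=\rho_1-\rho_2$ and $g=p(z_1)-p(z_2)+u_1-u_2$. Then $Kg=z_1-(z_2+\rho)$, so $(Kg;p(z_1)-p(z_2+\rho))\le0$. Therefore $(Kg;g)\le\|Kg\|_2(L\|\rho\|_2+\|u_1-u_2\|_2)$, and the estimate follows. □

Next we invert $K$. With $\mu_j=(j-\frac12)^2\pi^2$, the Laplace transform of $k$ satisfies
$$\hat k(s)=\frac1s+\sum_{n\ge1}\frac2{s+n^2\pi^2}=\frac{\coth\sqrt s}{\sqrt s},\qquad \frac1{\hat k(s)}=\sqrt s\tanh\sqrt s=\sum_{j\ge1}\frac{2s}{s+\mu_j}. \tag{2.2}$$
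The $n$-th partial sum of the last series is the symbol of the bounded operator
$$(\Lambda_nz)(t)=\int_0^\infty(z(t)-z(t-r))\,\nu_n(r)\,dr,\qquad \nu_n(r)=2\sum_{j\le n}\mu_je^{-\mu_jr}.$$
Let $\bar\nu_n(r)=\int_r^\infty\nu_n$, and let $\nu,\bar\nu$ be the limits as $n\to\infty$. All these functions are positive and decreasing. Moreover, $\int_0^\infty r\nu(r)\,dr=\int_0^\infty\bar\nu=2\sum1/\mu_j<\infty$.

**Lemma 2.2** *$K$ is injective. Let $Z=K(L_2)$ and $\Lambda=K^{-1}$. Then $\Lambda_nz\to\Lambda z$ in $L_2$ for $z\in Z$, and $\|\Lambda_nz\|_2\to\infty$ for $z\in L_2\setminus Z$.*

*Proof:* For $\operatorname{Re}s=1$, all numbers $s/(s+\mu_j)$ lie in the same closed quadrant. Hence the symbol of $\Lambda_nK=K\Lambda_n$ has modulus at most one, and it tends to one. Plancherel's theorem gives $\Lambda_nKg\to g$ for all $g\in L_2$. This proves the first two statements. If a subsequence of $\Lambda_nz$ converges weakly to $g$, then $Kg=\lim K\Lambda_nz=z$, so $z\in Z$. □

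$Z$ is a Hilbert space with the norm $\|\Lambda z\|_2$. It contains $C_c^\infty(0,T)$, because $r\nu(r)$ is integrable. Controls and boundary temperatures are in one-to-one correspondence through $u=\Lambda z-b(z)$. Thus (P) amounts to minimizing
$$J(z)=\int_0^T\ell(t,z)\,dt+\frac\lambda2\|\Lambda z-b(z)\|_2^2,\qquad z\in Z. \tag{2.3}$$
We set $J=\infty$ on $L_2\setminus Z$. By Lemma 2.1 and (2.1), two such pairs satisfy
$$\|z_1-z_2\|_8\le C\|u_1-u_2\|_2. \tag{2.4}$$

For $0<s<t<T$ define
$$\begin{aligned}
m(t,s)&=\bar\nu(T-t)\,\nu(t-s)+\int_0^{T-t}\nu(r)\,[\nu(t-s)-\nu(t-s+r)]\,dr,\\
m_0(t)&=\bar\nu(T-t)\,\bar\nu(t)+\int_0^{T-t}\nu(r)\,[\bar\nu(t)-\bar\nu(t+r)]\,dr .
\end{aligned} \tag{2.5}$$
Both functions are finite. They are positive, since $\nu$ and $\bar\nu$ decrease. Further, let
$$B(\alpha)=-\int_0^\alpha b(r)\,dr,\qquad D(\alpha,\beta)=-\int_\beta^\alpha b'(r)(r-\beta)\,dr\ge0,$$
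$$U(t,\alpha)=\ell(t,\alpha)+\lambda\Big[\tfrac12m_0(t)\alpha^2+\tfrac12b(\alpha)^2+\bar\nu(t)D(\alpha,0)+\bar\nu(T-t)B(\alpha)\Big],$$
$$w(t,s,r)=m(t,s)-\nu(t-s)\,b'(r),\qquad W(t,s,\alpha,\beta)=\int_\beta^\alpha w(t,s,r)(r-\beta)\,dr. \tag{2.6}$$
Then $w\ge m>0$, and $W$ can be written as
$$W(t,s,\alpha,\beta)=\iint_{\{\beta<r'<r<\alpha\}\cup\{\alpha<r<r'<\beta\}}w(t,s,r)\,dr\,dr'. \tag{2.7}$$
By (1.3), $B$ is bounded below. Hence $U$ is bounded below by an integrable function of $t$.

**Theorem 2.3** *For all $z\in L_2$,*
$$J(z)=\int_0^TU(t,z(t))\,dt+\lambda\iint_{0<s<t<T}W(t,s,z(t),z(s))\,ds\,dt. \tag{2.8}$$

*Proof:* We expand $\frac12\|\Lambda_nz-b(z)\|_2^2$. Let $m^n,m_0^n$ be given by (2.5) with $\nu_n,\bar\nu_n$ in place of $\nu,\bar\nu$.

a) *The quadratic term.* We have $\Lambda_n=2nI-H$, where $H$ is the Volterra operator with kernel $\nu_n(t-s)$. Hence $4n^2I-\Lambda_n^*\Lambda_n$ is a symmetric integral operator. For $s<t$ its kernel is
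$$2n\,\nu_n(t-s)-\int_0^{T-t}\nu_n(r)\,\nu_n(t-s+r)\,dr=m^n(t,s),$$
because $2n=\bar\nu_n(T-t)+\int_0^{T-t}\nu_n$. In the same way, $\Lambda_n1=\bar\nu_n$ gives $\Lambda_n^*\Lambda_n1=m_0^n$. Consequently,
$$\|\Lambda_nz\|_2^2=\int_0^Tm_0^nz^2\,dt+\iint_{s<t}m^n(t,s)(z(t)-z(s))^2\,ds\,dt.$$

b) *The mixed term.* Integration by parts shows $-b(\alpha)(\alpha-\beta)=D(\alpha,\beta)+B(\alpha)-B(\beta)$. Take $\alpha=z(t)$ and $\beta=z(t-r)$, and integrate against $\nu_n(r)\,dr\,dt$. Since $\Lambda_n^*1=\bar\nu_n(T-\cdot)$, we get
$$-(\Lambda_nz;b(z))=\iint_{s<t}\nu_n(t-s)D(z(t),z(s))\,ds\,dt+\int_0^T\big[\bar\nu_n(t)D(z,0)+\bar\nu_n(T-t)B(z)\big]dt.$$

c) *The limit.* The functions $\nu_n$, $\bar\nu_n$ and their differences occurring in (2.5) increase with $n$. Hence so do $m^n$ and $m_0^n$. Monotone convergence applies to all terms, if $B$ is split into $B-\min B$ and a constant. By Lemma 2.2, $\|\Lambda_nz-b(z)\|_2$ tends to $\|\Lambda z-b(z)\|_2$ for $z\in Z$, and to infinity otherwise. □

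**Corollary 2.4** *It holds $J(\Pi z)\le J(z)$. Problem (P) has a solution, and every solution satisfies $\|z_o\|_\infty\le R$ and $\|u_o\|_2\le C$.*

*Proof:* Replacing $\alpha,\beta$ by $\Pi\alpha,\Pi\beta$ intersects the domain of integration in (2.7) with $(-R,R)^2$. So $W$ does not increase, and the same is true for $D$. By (1.3) and (1.4), no term of $U$ increases, and $m_0\alpha^2$ decreases strictly if $|\alpha|>R$. Existence follows from Lemma 2.1 and the compactness of $K$ by the direct method. Finally, $\frac\lambda2\|u_o\|_2^2\le J(0)\le C$. □

For the Stefan–Boltzmann law $b(r)=a-|r|^3r$ we still have $b(z)\in L_2$ for $z\in Z$, by (2.1). The proofs of (2.8) on $Z$ and of the truncation property remain valid, if $R^4\ge|a|$. Hence the minimizers of (2.3) do not change when $b$ is modified outside $[-R,R]$ so as to satisfy (1.3).

## 3 Lattice inequality and convex reformulation

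**Theorem 3.1** *If $z_1,z_2\in Z$, then $z_1\vee z_2$ and $z_1\wedge z_2$ belong to $Z$. With $v=z_1-z_2$,*
$$J(z_1\vee z_2)+J(z_1\wedge z_2)+\lambda\iint_{s<t}m(t,s)\,(v(t)v(s))^-\,ds\,dt\le J(z_1)+J(z_2). \tag{3.1}$$

*Proof:* The terms of (2.8) containing $U$ are the same on both sides. Fix $t,s$. Up to terms depending on only one of $\alpha$ and $\beta$, the function $W$ equals $-\beta\int_0^\alpha w\,dr$. Therefore, if $(\alpha_1-\alpha_2)(\beta_1-\beta_2)<0$, then
$$\begin{aligned}
&W(\alpha_1,\beta_1)+W(\alpha_2,\beta_2)-W(\alpha_1\vee\alpha_2,\beta_1\vee\beta_2)-W(\alpha_1\wedge\alpha_2,\beta_1\wedge\beta_2)\\
&\qquad=|\beta_1-\beta_2|\int_{\alpha_1\wedge\alpha_2}^{\alpha_1\vee\alpha_2}w\,dr .
\end{aligned} \tag{3.2}$$
Otherwise the left hand side vanishes. Now use $w\ge m$ and integrate. □

**Corollary 3.2**

(i) *Any two optimal states satisfy $\theta_1\le\theta_2$ a.e. or $\theta_2\le\theta_1$ a.e.*

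(ii) *If $\theta_1,\theta_2$ are optimal for tracking functionals with bounded targets $q_1<q_2$ a.e., then $\theta_1\le\theta_2$.*

(iii) *The tracking problem with target $q+\sigma$ has at most one solution for all but countably many $\sigma\in\mathbb R$.*

*These statements remain true under an additional state constraint $\theta(t,1)\in S(t)$ a.e., with arbitrary sets $S(t)\subset\mathbb R$.*

*Proof:* Such constraints are preserved by $\vee$ and $\wedge$. Moreover, $z_1\le z_2$ implies $\theta_1\le\theta_2$, as is seen by testing the difference of the equations with $(\theta_1-\theta_2)^+$.

(i) By optimality, the double integral in (3.1) vanishes. So $z_1-z_2$ does not change sign.

(ii) The two functionals $J_1,J_2$ differ by an affine one. Hence (3.1) gives
$$J_1(z_1\wedge z_2)+J_2(z_1\vee z_2)+(q_2-q_1;(z_1-z_2)^+)\le J_1(z_1)+J_2(z_2).$$
Optimality forces $(z_1-z_2)^+=0$.

(iii) By (i), two different solutions have different values of $\int z\,dt$. By (ii), the open intervals between these values are disjoint for different $\sigma$. □

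Let $\Phi$ be the convex set of measurable functions $\varphi:(0,T)\times(-R,R)\to[0,1]$ which are non-increasing in the second variable. A boundary temperature $z$ is represented by $\varphi(t,r)=1_{\{r<z(t)\}}$. Conversely, for $\varphi\in\Phi$ and $0<\gamma<1$ we put
$$z^\gamma(t)=-R+\operatorname{meas}\{r:\varphi(t,r)>\gamma\}.$$
Define
$$\begin{aligned}
F(\varphi)={}&\int_0^T\Big[U(t,-R)+\int_{-R}^RU_r(t,r)\varphi(t,r)\,dr\Big]dt\\
&+\lambda\iint_{s<t}\int_{-R}^R\int_{-R}^Rw(t,s,r)\big[\operatorname{sign}(r-r')\,(\varphi(t,r)-\varphi(s,r'))\big]^+dr\,dr'\,ds\,dt .
\end{aligned}$$

**Theorem 3.3** (Convex reformulation) *The functional $F:\Phi\to[0,\infty]$ is convex, and*
$$F(\varphi)=\int_0^1J(z^\gamma)\,d\gamma. \tag{3.3}$$
*Consequently, $\min F=\min J$. A function $\varphi$ minimizes $F$ if and only if $z^\gamma$ is globally optimal for (P) for almost all $\gamma$.*

*Proof:* The first integrand is affine in $\varphi$, and the second one is convex because $w\ge0$. For $a,a'\in[0,1]$ we have
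$$a=\int_0^11_{\{a>\gamma\}}\,d\gamma,\qquad (a-a')^+=\int_0^11_{\{a>\gamma\ge a'\}}\,d\gamma.$$
Except possibly at $r=z^\gamma(t)$, the inequality $\varphi(t,r)>\gamma$ is equivalent to $r<z^\gamma(t)$. Hence the first bracket equals $\int_0^1U(t,z^\gamma(t))\,d\gamma$. By (2.7), the integral over $r,r'$ equals $\int_0^1W(t,s,z^\gamma(t),z^\gamma(s))\,d\gamma$. Tonelli's theorem and (2.8) give (3.3). The remaining statements follow from Corollary 2.4. □

The problem itself is not convex, and (iii) cannot be improved to uniqueness for all targets. The first half of the next proof is a variant of the Chebyshev set argument used in [5].

**Theorem 3.4** *Let $b\in C^2$ be non-affine, with bounded $b''$. For all $T,\lambda>0$ there is a target $q\in H^1(0,T)$ for which the tracking problem has more than one solution.*

*Proof:* The problem is to minimize $G(z)-(q;z)$, where $G(z)=\frac12\|z\|_2^2+\frac\lambda2\|\Lambda z-b(z)\|_2^2$ has compact sublevel sets in $L_2$. Suppose that the solution $z_q$ is unique for all $q\in H^1$. Then it depends continuously on $q$, and the convex function $G^*(q)=(q;z_q)-G(z_q)$ has the derivative $z_q$. The function $\hat G(z)=\sup_{q\in H^1}[(q;z)-G^*(q)]$ is convex, and $\hat G\le G$.

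Fix $z\in Z$, and let $q_\varepsilon$ maximize $(q;z)-G^*(q)-\frac\varepsilon2\|q\|_{H^1}^2$. Then $(z-z_{q_\varepsilon};\cdot)=\varepsilon(q_\varepsilon,\cdot)_{H^1}$ and $\frac\varepsilon2\|q_\varepsilon\|_{H^1}^2\le G(z)+G^*(0)$. Thus $z_{q_\varepsilon}\to z$ in $(H^1)^*$ as $\varepsilon\to0$, and
$$G(z_{q_\varepsilon})=(q_\varepsilon;z)-\varepsilon\|q_\varepsilon\|^2_{H^1}-G^*(q_\varepsilon)\le\hat G(z).$$
By compactness, $G(z)\le\hat G(z)$. So $G$ is convex on $Z$.

Now let $b''(\alpha)\ne0$ and $I=(T/2,3T/4)$. Choose $z_1\in C_c^\infty(0,T)$ with $z_1=\alpha$ on $I$, and non-zero functions $0\le z_2\in C_c^\infty(0,T/4)$ and $\phi\in C_c^\infty(I)$. The second derivative of $G$ at $z_1+\tau z_2$ in the direction $\phi$ is
$$\text{const}-\tau\lambda\,b''(\alpha)\int_I\phi^2\Lambda z_2\,dt.$$
Since $\Lambda z_2<0$ on $I$, it is negative for a suitable $\tau\in\mathbb R$. This is a contradiction. □

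## 4 Global growth and the second order condition

In this section and in Section 6 we consider the tracking problem $(P_\sigma)$ with target $q+\sigma$, $|\sigma|\le1$. In addition to (1.3) we assume
$$\|q\|_\infty+1\le R,\qquad R^2\le L,\qquad b\in C^2,\qquad |b''|\le L,\qquad |b''(r)-b''(r')|\le L|r-r'|. \tag{4.1}$$
For measurable $z$ let $A(z)\phi=\Lambda\phi-b'(z)\phi$. By Lemma 2.1, $A(z)$ maps $Z$ onto $L_2$, and
$$C^{-1}\|\Lambda\phi\|_2\le\|A(z)\phi\|_2\le C\|\Lambda\phi\|_2. \tag{4.2}$$
A solution $(z_o,u_o)$ satisfies the first order condition
$$(z_o-q-\sigma;\phi)+\lambda(u_o;A(z_o)\phi)=0\qquad\forall\phi\in Z. \tag{4.3}$$
It says that $-\lambda u_o$ is the boundary value of the adjoint state. We introduce the bilinear form
$$Q(z,u)[\phi,\psi]=(\phi;\psi)+\lambda(A(z)\phi;A(z)\psi)-\lambda\int_0^Tu\,b''(z)\,\phi\psi\,dt.$$
For $u=\Lambda z-b(z)$ it is the second derivative of $J$ at $z$. The condition (SSC) of [19] requires that $Q(z_o,u_o)[\phi,\phi]$ be at least a positive multiple of $\|A(z_o)\phi\|_2^2$.

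In finite dimensions, second order conditions are known to hold after almost all perturbations of a suitable family, see Spingarn and Rockafellar [16]. Owing to Theorem 3.1, one scalar parameter suffices here, and the result is global and quantitative.

**Theorem 4.1** *Assume (4.1), and let $0<\eta<1$. There are a set $\Sigma_\eta\subset[-1,1]$ of measure at most $\eta$ and a number $\delta\ge\eta/C$ with the following property. For $\sigma\in[-1,1]\setminus\Sigma_\eta$, problem $(P_\sigma)$ has a unique solution $(\theta_o,u_o)$, and*
$$f(\theta,u)\ge f(\theta_o,u_o)+\delta\|u-u_o\|_2^2 \tag{4.4}$$
*for every $u\in L_2$ with associated state $\theta$. Moreover,*
$$Q(z_o,u_o)[\phi,\phi]\ge2\delta\|A(z_o)\phi\|_2^2\qquad\forall\phi\in Z. \tag{SSC}$$

*Proof:* a) *The exceptional set.* Let $J$ belong to the target $q$. Up to a constant, the functional for $q+\sigma$ is $J_\sigma(z)=J(z)-\sigma\int z\,dt$. For every $\sigma\in\mathbb R$ choose a minimizer $z_\sigma$, and put $V(\sigma)=J_\sigma(z_\sigma)$ and $p(\sigma)=\int z_\sigma\,dt$.

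The function $V$ is concave, with supergradient $-p$. Hence $p$ is non-decreasing, and $V(\sigma')-V(\sigma)=-\int_\sigma^{\sigma'}p$. Corollary 2.4, applied with $R+|\sigma|$, gives $|p(\sigma)|\le T(R+|\sigma|)$. So the measure $dp$ has mass at most $6RT$ on $[-2,2]$.

Put $Y=12RT/\eta$. Let $\Sigma_\eta$ be the set of $\sigma\in[-1,1]$ at which the uncentered Hardy–Littlewood maximal function of $dp|_{[-2,2]}$ exceeds $Y$. The weak type inequality on the line holds with the constant 2, so $\operatorname{meas}\Sigma_\eta\le\eta$. For $\sigma\in[-1,1]\setminus\Sigma_\eta$,
$$|p(\sigma')-p(\sigma)|\le Y|\sigma'-\sigma|\qquad\forall\sigma'\in\mathbb R.$$
For $|\sigma'|>2$ this follows from the bound on $|p|$.

b) *Growth in $L_1$.* Fix such a $\sigma$, and write $z_o=z_\sigma$ and $v=z-z_o$. For all $z\in Z$ and all $\sigma'$,
$$J_\sigma(z)\ge V(\sigma')+(\sigma'-\sigma)\int z\,dt\ge V(\sigma)+(\sigma'-\sigma)\int v\,dt-\frac Y2(\sigma'-\sigma)^2.$$
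Maximizing over $\sigma'$ yields $J_\sigma(z)-V(\sigma)\ge(\int v\,dt)^2/(2Y)$. This controls only the mean of $v$. We apply it to $z\vee z_o$ and to $z\wedge z_o$, and add the results. By Theorem 3.1,
$$J_\sigma(z)-V(\sigma)\ge\frac{\|v^+\|_1^2+\|v^-\|_1^2}{2Y}\ge\frac{\|v\|_1^2}{4Y}. \tag{4.5}$$

c) *Growth in the control.* From (4.3) we get the identity
$$J_\sigma(z)-V(\sigma)=\tfrac12\|v\|_2^2+\tfrac\lambda2\|u-u_o\|_2^2-\lambda\,(u_o;b(z)-b(z_o)-b'(z_o)v).$$
By Corollary 2.4, interpolation, (2.4) and Young's inequality, the modulus of the last term is at most
$$C\|v\|_4^2\le C\|v\|_1^{2/7}\|v\|_8^{12/7}\le\tfrac\lambda4\|u-u_o\|_2^2+C\|v\|_1^2.$$
Together with (4.5), this gives
$$(1+4YC)\,(J_\sigma(z)-V(\sigma))\ge\tfrac\lambda4\|u-u_o\|_2^2,$$
which is (4.4). To obtain (SSC), insert $z=z_o+\tau\phi$, divide by $\tau^2$, and let $\tau\to0$. □

**Corollary 4.2** *If in addition $b'\le-\kappa<0$, then every solution of $(P_\sigma)$, $|\sigma|\le 1$, satisfies $\|u_o\|_\infty\le2R/(\lambda\kappa)$. Hence, for $\lambda\kappa\ge2R$, the problems with and without the bound $|u|\le1$ have the same global solutions.*

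*Proof:* Since $\int_0^\infty\nu_n=2n$, we have $(\Lambda_n\phi;\operatorname{sign}\phi)\ge0$. Letting $n\to\infty$ gives $\kappa\|\phi\|_1\le\|A(z_o)\phi\|_1$ for $\phi\in Z$. As $A(z_o)$ is onto, (4.3) implies $\lambda|(u_o;g)|\le2R\|g\|_1/\kappa$ for all $g\in L_2$. □

## 5 Discretization and minimum cut

We return to the general assumptions (1.3), (1.4). Let $M\in\mathbb N$ and $h=T/M$. Let $X_h$ be the space of functions $\zeta$ having constant values $\zeta_i$ on the intervals $((i-1)h,ih)$, and let $P_h$ be the $L_2$-projection onto it. With the delay $(S_h\zeta)(t)=\zeta(t-h)$ we put $\partial_h=(I-S_h)/h$. The implicit Euler scheme replaces $K$ by
$$K_h=\partial_h^{-1}+2\sum_{n\ge1}(\partial_h+n^2\pi^2)^{-1}.$$
The matrix $\partial_h$ has the single eigenvalue $1/h$, so (2.2) may be evaluated at $s=\partial_h$. Expanding in powers of $S_h$, we find
$$\Lambda_h:=K_h^{-1}=\sum_{r\ge1}\omega_r(I-S_h^r),\qquad \omega_r=2\sum_{j\ge1}\mu_jh\,(1+\mu_jh)^{-r-1}.$$
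The weights $\omega_r$ are positive and decreasing. Put $\bar\omega_i=\sum_{r\ge i}\omega_r$. Then $\bar\omega_1=h^{-1/2}\tanh h^{-1/2}$, hence $\|\Lambda_h\|\le2h^{-1/2}$. The discrete functional is
$$J_h(\zeta)=\int_0^T\ell(t,\zeta)\,dt+\frac\lambda2\|\Lambda_h\zeta-b(\zeta)\|_2^2,\qquad\zeta\in X_h.$$

For $j<i$, the entry $(i,j)$ of $\Lambda_h^*\Lambda_h$ is $-m_{ij}$, where
$$m_{ij}=\bar\omega_{M-i+1}\,\omega_{i-j}+\sum_{r=1}^{M-i}\omega_r(\omega_{i-j}-\omega_{i-j+r})>0.$$
The $i$-th row sum is given by the same formula with $\bar\omega_i,\bar\omega_{i+r}$ in place of $\omega_{i-j},\omega_{i-j+r}$, so it is positive too. Thus steps a) and b) of the proof of Theorem 2.3 hold with sums in place of integrals. As in Corollary 2.4, it follows that
$$J_h(\Pi\zeta)\le J_h(\zeta). \tag{5.1}$$
Moreover, expanding the square shows that $J_h$ has the form
$$\sum_iU_i(\zeta_i)-\sum_{i\ne j}\chi_{ij}(\zeta_i)\,\zeta_j\qquad\text{with non-decreasing }\chi_{ij}. \tag{5.2}$$
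Here $\chi_{ij}(r)=\lambda h\,(m_{ij}r-\omega_{i-j}b(r))$ for $j<i$, and $\chi_{ij}=0$ for $j>i$.

**Lemma 5.1** (cf. [8], [12]) *A function (5.2) of $d$ variables with values in $\{r_0<\dots<r_l\}$ can be minimized by one minimum cut in a directed graph with $dl+2$ nodes.*

*Proof:* Introduce the binary variables $x_{ia}=1_{\{\zeta_i\ge r_a\}}$, $1\le a\le l$. Every function of $\zeta_i$ is affine in these variables, and its increments are the coefficients. Hence the products $xx'$ occur in (5.2) with non-positive coefficients.

Since $-xx'=x(1-x')-x$, the function is a constant plus a non-negative combination of terms $x(1-x')$, $x$ and $1-x$. Take a source, a sink, and one node for each binary variable, and put the nodes with $x=1$ on the source side. The three kinds of terms are then the cut capacities of an arc from $x$ to $x'$, from $x$ to the sink, and from the source to $x$. Arcs of infinite capacity from $x_{i,a+1}$ to $x_{ia}$ enforce $x_{i,a+1}\le x_{ia}$. □

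**Lemma 5.2** *For $u\in L_2$, let $z$ solve $\Lambda z-b(z)=u$, and let $\zeta\in X_h$ solve $\Lambda_h\zeta-b(\zeta)=P_hu$. Then*
$$\|z-\zeta\|_2\le CM^{-1/2}(1+\|u\|_2).$$

*Proof:* The discrete system is triangular, and $r\mapsto\bar\omega_1r-b(r)$ is bijective. So $\zeta$ exists and is unique. Because $(\partial_h\xi;\xi)\ge0$ and $\|\partial_h^{-1}\|\le T$, the estimate of Lemma 2.1 holds for $K_h$ with the same proof. Comparison with the solution $0$ for the control $-b(0)$ gives $\|\zeta\|_2\le C(1+\|u\|_2)$.

Let $\mu\ge0$, $x'+\mu x=g$, $x(0)=0$, and $\xi=(\partial_h+\mu)^{-1}P_hg$. Testing with $x'$ shows $\|x'\|_2\le\|g\|_2$. Let $\tilde x\in X_h$ have the values $x(ih)$. Then $\|\tilde x-x\|_2\le h\|g\|_2$ and
$$(\partial_h+\mu)(\tilde x-\xi)=\mu P_h(\tilde x-x).$$
Since $\|\mu(\partial_h+\mu)^{-1}\|\le1$, we get $\|x-\xi\|_2\le2h\|g\|_2$. For $\mu>0$ we also have $\|x-\xi\|_2\le2\|g\|_2/\mu$. Summation over $\mu=n^2\pi^2$ yields
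$$\|K-K_hP_h\|\le2h+4\sum_{n\ge1}\min\{h,(n\pi)^{-2}\}\le2h+3\sqrt h\le CM^{-1/2}.$$
Finally, $\zeta=K(b(\zeta)+u)+\rho$ with $\rho=(K_hP_h-K)(b(\zeta)+u)$. Apply Lemma 2.1. □

As *operations* we count arithmetic operations, comparisons, and evaluations of $\sqrt{\cdot}$, $\tanh$, $b$, and of the integral of $\ell(\cdot,r)$ over one time step.

**Theorem 5.3** (Global solution) *Assume (1.3), (1.4). Let $\zeta_h$ minimize $J_h$ among the functions of $X_h$ with values in $\{aR/M:a\in\mathbb Z,\ |a|\le M\}$. Put $u_h=\Lambda_h\zeta_h-b(\zeta_h)$. Let $\theta_h$ be the solution of (1.2) for $u_h$, and $z_h=\theta_h(\cdot,1)$. Then*
$$f(\theta_h,u_h)\le\min f+CM^{-1/2},\qquad\|z_h-\zeta_h\|_2\le CM^{-1/2}. \tag{5.3}$$
*Such a control is obtained from one minimum cut in a graph with $2M^2+2$ nodes, in $O(M^6)$ operations. In particular, for $0<\varepsilon<1$ a globally $\varepsilon$-optimal control is found in at most $(N/\varepsilon)^c$ operations.*

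*Proof:* Let $u_o$ be optimal, and let $\zeta$ be its discrete state from Lemma 5.2. We know $\|P_hu_o\|_2\le\|u_o\|_2\le C$. By (5.1), (1.4) and Lemma 5.2,
$$J_h(\Pi\zeta)\le J_h(\zeta)\le\min f+CM^{-1/2}.$$
Round the values of $\Pi\zeta$ to multiples of $R/M$. In $L_2$, this changes the state by at most $\sqrt TR/M$, and the discrete control by at most $(2h^{-1/2}+L)\sqrt TR/M\le CM^{-1/2}$. Hence
$$J_h(\zeta_h)\le\min f+CM^{-1/2}.$$
In particular, $\|u_h\|_2\le C$. Lemma 5.2, applied to $u_h$, and (1.4) now give (5.3).

By (2.2), $\bar\omega_1-\sum\omega_r\xi^r$ is the Taylor series in $\xi$ of $\sqrt s\tanh\sqrt s$ at $s=(1-\xi)/h$. Its first $M$ coefficients are obtained by power series arithmetic in $O(M^3)$ operations. The graph of Lemma 5.1 has $O(M^4)$ arcs. A minimum cut can be found with a number of operations cubic in the number of nodes [6]. □

We have made no attempt to optimize the exponents.

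## 6 Convergence of the SQP method to the global solution

Assume (4.1), and fix $\eta$ and $\sigma\in[-1,1]\setminus\Sigma_\eta$ as in Theorem 4.1. The quadratic subproblem of [19] involves the current state and adjoint state only through their boundary values. Without control bounds, each step returns an adjoint state with $y(t,1)=-\lambda u(t)$. We choose the initial multiplier in the same way. An iterate is then a pair $(z,u)\in L_8\times L_2$, and the next iterate $(z^+,u^+)$ solves the following problem.

**$(QP)_{z,u}$** Minimize
$$\tfrac12\|z^+-q-\sigma\|_2^2+\tfrac\lambda2\|u^+\|_2^2-\tfrac\lambda2\int_0^Tu\,b''(z)(z^+-z)^2\,dt$$
subject to the linearized state equation
$$\Lambda z^+=b(z)+b'(z)(z^+-z)+u^+.$$

In this section the superscript $+$ always marks the next iterate. The error is measured by
$$e(z,u)=\|z-z_o\|_8+\|u-u_o\|_2.$$
We need a version of the local convergence theorem with explicit constants.

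**Lemma 6.1** *There is a number $1\le\vartheta\le C/\eta$ such that, if $e(z,u)\le1/\vartheta$, then $(QP)_{z,u}$ has a unique solution, and*
$$e(z^+,u^+)\le\vartheta\,e(z,u)^2.$$

*Proof:* Write $e=e(z,u)\le1$ and $d=z-z_o$. By (2.1), (4.1), $\|u_o\|_2\le C$ and Hölder's inequality,
$$\|(A(z)-A(z_o))\phi\|_2\le Ce\|\Lambda\phi\|_2,\qquad\int_0^T|u\,b''(z)-u_o\,b''(z_o)|\,\phi^2\,dt\le Ce\|\Lambda\phi\|_2^2.$$
Hence (SSC) and (4.2) imply, for a suitable $\vartheta\le C/\eta$ and $e\le1/\vartheta$,
$$Q(z,u)[\phi,\phi]\ge\frac\eta C\|\Lambda\phi\|_2^2\qquad\forall\phi\in Z. \tag{6.1}$$
After elimination of $u^+$, the objective of $(QP)_{z,u}$ is a continuous quadratic functional on $Z$ with second derivative $Q(z,u)$. So it has a unique minimizer.

Put $v=z^+-z_o$ and
$$\rho_1=b(z)-b(z_o)-b'(z)d,\qquad\rho_2=u_o\big(b'(z)-b'(z_o)-b''(z)d\big)-(u-u_o)\,b''(z)\,d.$$
Then $\|\rho_1\|_2+\|\rho_2\|_{4/3}\le Ce^2$. Subtracting the state equations gives $A(z)v=u^+-u_o+\rho_1$. Subtracting (4.3) from the first order condition of $(QP)_{z,u}$ gives
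$$Q(z,u)[v,\phi]=\lambda(\rho_1;A(z)\phi)+\lambda\int_0^T\rho_2\,\phi\,dt\qquad\forall\phi\in Z.$$
With $\phi=v$, (6.1) yields $\|\Lambda v\|_2\le Ce^2/\eta$. The same bound follows for $\|v\|_8$ and $\|u^+-u_o\|_2$. It remains to enlarge $\vartheta$. □

The complete method is as follows.

**(Cut–SQP)** *Compute $(z^0,u^0)=(\zeta_h,u_h)$ by the minimum cut of Theorem 5.3. Given $(z^j,u^j)$, let $(z^{j+1},u^{j+1})$ be the solution of $(QP)_{z^j,u^j}$.*

As in [19], the linear-quadratic subproblems are solved exactly in function space.

**Theorem 6.2** *Assume (1.3) and (4.1), and let $0<\eta<1$. There is an absolute constant $c$ such that, for $M\ge(N/\eta)^c$ and all $\sigma\in[-1,1]$ outside a set of measure at most $\eta$, the method (Cut–SQP) is well defined. It converges quadratically to the unique global solution of $(P_\sigma)$, and*
$$\|z^j-z_o\|_8+\|u^j-u_o\|_2\le2^{-2^j},\qquad j=0,1,2,\dots$$

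*Proof:* Let $\sigma\notin\Sigma_\eta$, and take $M$ so large that $\tau=\eta^{-1}M^{-1/2}\le1$. From (4.4) and (5.3) we get $\|u_h-u_o\|_2\le C\tau^{1/2}$. By (2.4) and (5.3), also $\|\zeta_h-z_o\|_2\le C\tau^{1/2}$. Both $\zeta_h$ and $z_o$ are bounded by $R$, hence $\|\zeta_h-z_o\|_8\le C\tau^{1/8}$.

Thus $\vartheta\,e(z^0,u^0)\le1/2$ for $M\ge(N/\eta)^c$ with a suitable $c$. Lemma 6.1 and induction give $\vartheta\,e(z^j,u^j)\le2^{-2^j}$. □

No hypothesis of this theorem refers to the solution or to a starting point. If $\sigma$ is drawn uniformly from $[-1,1]$, the method succeeds with probability at least $1-\eta/2$, whatever the target $q$ in (4.1) is.

## 7 The stationary equation in higher dimensions

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$. We consider the following problem.

**$(P_\Omega)$** Minimize $\int_\Gamma\ell(x,\theta)\,dx+\frac\lambda2\int_\Gamma u^2\,dx$ over $u\in L_2(\Gamma)$, subject to
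$$\Delta\theta=0\ \text{ in }\Omega,\qquad\partial_{\mathbf n}\theta=b(\theta)+u\ \text{ on }\Gamma.$$

We assume (1.3), (1.4) with $x\in\Gamma$ in place of $t$, and $b'\le-\kappa$ for some $\kappa>0$. Then every control has a unique weak solution. Norms now refer to $\Gamma$, the horizon $T$ is omitted from $N$, and $C$ may contain a factor depending on $\Omega$.

Let $\Lambda$ now be the Dirichlet-to-Neumann operator. We use three known facts.

- $\Lambda$ is a self-adjoint elliptic pseudodifferential operator of order one, with the same principal symbol as $(-\Delta_\Gamma)^{1/2}$, and $\Lambda1=0$ [17, Chapter 7].
- Off the diagonal, the kernel of an operator of order one on $\Gamma$ is smooth and $O(|x-y|^{-n})$. Operators of negative order have integrable kernels [17, Chapter 7].
- The Poisson kernel of $\Omega$ is bounded below by a positive multiple of $\operatorname{dist}(x,\Gamma)\,|x-y|^{-n}$ [9].

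Off the diagonal, $\Lambda$ has the kernel $-\nu(x,y)$, where $\nu$ is the inner normal derivative of the Poisson kernel. Hence $\nu$ lies between two positive multiples of $|x-y|^{-n}$. The self-adjoint operator $E=\Lambda^2+\Delta_\Gamma$ has order one, and $E1=0$. Denote its kernel by $E(x,y)$. Then
$$\kappa_\Omega=\max\Big\{0,\ \sup_{x\ne y}\frac{E(x,y)}{2\nu(x,y)}\Big\}$$
is finite.

For the unit ball, spherical harmonics of degree $l$ are eigenfunctions of $\Lambda$ and $-\Delta_\Gamma$ with eigenvalues $l$ and $l(l+n-2)$. So $E=-(n-2)\Lambda$ and $\kappa_\Omega=(n-2)/2$. In particular, $\kappa_\Omega=0$ for the disc.

By ellipticity, $(P_\Omega)$ amounts to minimizing the analogue $J$ of (2.3) over $z=\theta|_\Gamma\in H^1(\Gamma)$. Again we put $J=\infty$ elsewhere, and define $\Phi$ and $z^\gamma$ as in Section 3.

**Theorem 7.1** *Let $\kappa>\kappa_\Omega$. Then the following holds.*

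(i) *$J$ is submodular, $(P_\Omega)$ has a solution, and the statements of Corollary 3.2 are valid.*

(ii) *The functional $\varphi\mapsto\int_0^1J(z^\gamma)\,d\gamma$ is convex on $\Phi$, and its minimum is $\min J$.*

(iii) *For $0<\varepsilon<1$, a globally $\varepsilon$-optimal control is determined by one minimum cut in a graph with at most $c_\Omega(N/\varepsilon)^{cn}$ nodes, where $c_\Omega$ depends only on $\Omega$.*

*On the other hand, if $b'(\alpha)>-\kappa_\Omega$ for some $\alpha$, then $J$ is not submodular.*

*Proof:* a) *Representation.* Let $X$ be $\Lambda$ or $E$, with kernel $X(x,y)$. For smooth $z,\psi$, the double commutator $[[X,z],\psi]$ has order $-1$. Its kernel is therefore the integrable function $X(x,y)(z(x)-z(y))(\psi(x)-\psi(y))$. Apply this operator to $1$ and integrate. Since $X=X^*$ and $X1=0$,
$$(Xz;\psi)=-\tfrac12\iint_{\Gamma\times\Gamma}X(x,y)(z(x)-z(y))(\psi(x)-\psi(y))\,dx\,dy.$$
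Both sides are continuous on $H^{1/2}(\Gamma)$, so the formula holds on $H^1(\Gamma)$.

We have $\|\Lambda z\|_2^2=\|\nabla_\Gamma z\|_2^2+(Ez;z)$ and $-(\alpha-\beta)(b(\alpha)-b(\beta))=D(\alpha,\beta)+D(\beta,\alpha)$. It follows that
$$J(z)=\int_\Gamma\Big[\ell(x,z)+\frac\lambda2b(z)^2+\frac\lambda2|\nabla_\Gamma z|^2\Big]dx+\lambda\iint_{\Gamma\times\Gamma}W(x,y,z(x),z(y))\,dx\,dy. \tag{7.1}$$
Here $W$ is formed as in (2.6) with the weight
$$w(x,y,r)=-\tfrac12E(x,y)-\nu(x,y)\,b'(r)\ge(\kappa-\kappa_\Omega)\,\nu(x,y).$$

b) *Statement (i) and the last assertion.* The sum of the gradient terms does not change when $z_1,z_2$ are replaced by their maximum and minimum. Hence (3.2) gives (3.1), with $(\kappa-\kappa_\Omega)\nu$ in place of $m$ and integration over $\Gamma\times\Gamma$. The proof of Corollary 3.2 applies unchanged.

No term of (7.1) increases under $\Pi$. The direct method therefore yields a solution $z_o$ with $|z_o|\le R$ and $\|z_o\|_{H^1}\le C$.

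If $b'(\alpha)>-\kappa_\Omega$, then $w(x,y,\alpha)=w(y,x,\alpha)<0$ for some $x\ne y$. Take $z_i=\alpha+\phi_i$, with small non-negative bumps $\phi_1,\phi_2$ concentrated near $x$ and $y$. By (3.2), this pair violates submodularity.

c) *Statement (ii).* Let $p_\tau\ge0$ be the heat kernel of $\Gamma$, $0<\tau\le1$, and
$$\mathcal D_\tau(z)=\tau^{-1}\big((I-e^{\tau\Delta_\Gamma})z;z\big)=\frac1{2\tau}\iint p_\tau(x,y)(z(x)-z(y))^2\,dx\,dy.$$
Define $J^\tau$ by replacing $\|\nabla_\Gamma z\|_2^2$ in (7.1) with $\mathcal D_\tau(z)$, and by omitting the pairs with $|x-y|<\tau^{1/4}$ from the integral of $W$. By the spectral theorem, $J^\tau\uparrow J$ on $L_2(\Gamma)$ as $\tau\downarrow0$.

Each $J^\tau$ has the form (2.8) with a non-negative weight. By the proof of Theorem 3.3, $\int_0^1J^\tau(z^\gamma)\,d\gamma$ is convex in $\varphi$. Monotone convergence gives the convexity in (ii). The value $\min J$ is attained at $\varphi=1_{\{r<z_o(x)\}}$.

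d) *Statement (iii).* Let $M=\lceil\tau^{-2}\rceil$, and divide $\Gamma$ into $O(M^{n-1})$ shape regular cells of diameter $O(1/M)$. Let $\zeta$ minimize $J^\tau$ among the cellwise constant functions with values $aR/M$, $|a|\le M$. This problem has the form (5.2). By Lemma 5.1, it is solved by a minimum cut with $O(M^n)$ nodes.

By Poincaré's inequality, one of these functions lies within $C/M$ of $z_o$ in $L_2$. On $\{|z|\le R\}$, the functional $J^\tau$ is Lipschitz in $L_2$ with constant $C/\tau$. Hence
$$J^\tau(\zeta)\le J^\tau(z_o)+C\tau\le\min J+C\tau.$$

Put $z=e^{\tau\Delta_\Gamma/2}\zeta$. Then $|z|\le R$. The inequalities $se^{-s}\le1-e^{-s}$ and $(1-e^{-s/2})^2\le1-e^{-s}$ for $s\ge0$ give
$$\|\nabla_\Gamma z\|_2^2\le\mathcal D_\tau(\zeta)\le C,\qquad\|z-\zeta\|_2^2\le\tau\,\mathcal D_\tau(\zeta)\le C\tau.$$
Since $0\le w\le C|x-y|^{-n}$, the omitted pairs contribute at most $C\tau^{1/4}\|z\|_{H^1}^2$ to $J(z)$. Apart from the gradient term, the rest of (7.1) is Lipschitz in $L_2$ on $\{|z|\le R\}$ with constant $C\tau^{-1/4}$. Altogether,
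$$J(z)\le J^\tau(\zeta)+C\tau^{1/4}\le\min J+C\tau^{1/4}.$$
For $\tau=(\varepsilon/C)^4$, the control $u=\Lambda z-b(z)$ is globally $\varepsilon$-optimal. □
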